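# SHARP LIMITS ON BLACK-BOX BOUNDS FOR THE VALUE OF INFORMATION

Claude

*Autonomous unpublished manuscript*

Avriel and Williams showed that one optimization, with its shadow prices, gives a guaranteed interval for the expected value of perfect information. We ask how short the interval can be made by $N$ adaptively chosen optimizations. The program is known only through the outputs, costs, and prices it reports, and length is measured in the worst case over linear programs of any size. For linear recourse and $m$ independent, identically distributed demands of finite variance, we find the limiting length per demand as $m\to\infty$ with $(\ln N)/m\to R\in(0,\infty)$. It is the value of a rate-distortion problem for a single demand, and a fixed list of equally weighted scenarios attains it. We evaluate it for symmetric two-point demands and, as $R\to\infty$, for continuous positive densities on a closed bounded interval. For positive definite quadratic recourse and normal demands, we find the length within a factor $1+o(1)$, uniformly in $N$, as the share of the largest principal component tends to zero. With equal components it is the Avriel–Williams bound divided by $2N^{2/m}-1$.

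SUPPOSE THAT a planner must fix an output vector $y$ before seeing a random demand vector $z$. Production costs

$$h(y)=\min\{cx:\ Ax=y,\ A_0x=b_0,\ x\ge0\},$$

and the discrepancy is afterwards made up at a cost $g(z-y)$, where the recourse function $g$ is finite and convex. Were $z$ known in advance, the total cost would be $v(z)=\inf_y[h(y)+g(z-y)]$. The expected value of perfect information is

$$EVPI=\min_y\,[h(y)+Eg(z-y)]-Ev(z).\tag{1}$$

We assume throughout that $E|z|^2$ and $Eg(z-y)$ are finite. We admit every linear program for which the minimum in (1), the *recourse problem*, is finite and attained.

AVRIEL AND WILLIAMS$^{[1]}$ bounded (1) by a single post-optimal analysis, and for quadratic recourse by a sum of variances. Later methods buy better bounds with more optimizations. HUANG, VERTINSKY, AND ZIEMBA$^{[11]}$ use the Jensen and Edmundson–Madansky inequalities, which can be refined by partitioning the range of $z$. BIRGE AND WETS$^{[3]}$ give upper bounds on expected cost that need a number of optimizations only linear in the dimension. Our purpose is to find the best that any method of this kind can do.

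In a *run*, the planner chooses a closed proper convex function $\theta$ and minimizes $h+\theta$. The *report* is any triple $(y,h(y),p)$ with $p\in\partial h(y)$ and $-p\in\partial\theta(y)$, or a notice that none exists. Thus $y$ is an optimal output and $p$ is a vector of shadow prices. A run may impose $Ax=u$, or solve the *scenario* $u$ by taking $\theta(y)=g(u-y)$, or solve a recourse problem under any distribution.

A *procedure* knows $g$ and the distribution of $z$. It makes $N$ runs, each determined by the earlier reports, and announces an interval that is certain to contain $EVPI$. We require the first run to be the recourse problem, a convention that costs at most one run. Let $W_N$ be the infimum, over procedures, of the greatest length that the interval can have.

Only runs are counted, and other arithmetic is free. Methods that inspect the coefficients of the program or use a limit on its size lie outside this model. So do Monte Carlo confidence intervals.

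The closest earlier results concern numerical integration. For bounded convex functions on the $m$-cube, KATSCHER, NOVAK, AND PETRAS$^{[12]}$ found that the optimal error has order $N^{-2/m}$, with upper and lower constants exponentially far apart in $m$. HINRICHS, NOVAK, AND WOŹNIAKOWSKI$^{[10]}$ proved that a small fixed error requires about $1.1^m$ function values or more. With ULLRICH,$^{[9]}$ they determined when Lipschitz and smooth functions require exponentially many. For methods, PAGÈS$^{[13]}$ uses quantization, and PAGÈS AND WILBERTZ$^{[14]}$ use a dual quantization that gives upper bounds for convex integrands.

Exponential growth is therefore to be expected. What we add is its exact rate at each accuracy, for the two recourse functions of reference 1 (Theorems 2 and 4). For linear recourse this includes showing that adaptive choice does not improve the rate. That fact does not follow from BAKHVALOV's theorem,$^{[2]}$ because the class of integrands is not symmetric.

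## LIMITS FOR A GENERAL RECOURSE FUNCTION

ALL OUR lower bounds come from the familiar inner and outer linearizations of a convex cost. Below, $\lambda$ denotes a probability vector, and a bar denotes the corresponding average, as in $\bar y=\sum_j\lambda_jy_j$.

LEMMA 1. *Let $h_0$ be finite and strongly convex, and let $(y_j,h_0(y_j),p_j)$, $j=1,\dots,N$, be reports obtained by applying a procedure to $h_0$. The procedure can receive the same reports from each of the linear programs*

$$h^+(y)=\min\Big\{\sum_j\lambda_jh_0(y_j):\bar y=y\Big\},\qquad h^-(y)=\max_j\,[h_0(y_j)+p_j(y-y_j)].$$

*Its interval then has length at least $E[v^+(z)-v^-(z)]$, where $v^\pm$ corresponds to $h^\pm$.*

*Proof.* Every run on $h_0$ has a report, by strong convexity and the sum rule for subgradients. We have $h^-\le h_0\le h^+$, with equality at each $y_j$, and $p_j$ is a subgradient of all three functions there. The reports are therefore valid for $h^\pm$. By the first report, the two recourse problems have the same value, and the conclusion follows from (1).

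We now recall the post-optimal bound. Fix $y^*$ and an integrable selection $s(z)\in\partial g(z-y^*)$. Put $p=Es(z)$, and suppose that $p\in\partial g(u^0)$ for some $u^0$. Let $b=Ez-y^*-u^0$. If the first run reports the output $y^*$ and the prices $p$, the subgradient inequalities give $v(z)\ge h(y^*)+g(u^0)+p(z-y^*-u^0)$. Hence

$$0\le EVPI\le B,\qquad B=Eg(z-y^*)-g(u^0)-pb.\tag{2}$$

This is formula (10) of reference 1 at $z^0=y^*+u^0$. It becomes formula (15) there when $u^0=0$ and $g(0)=0$, and formula (17) when $g$ is quadratic.

THEOREM 1. *Suppose that, for some $\sigma,\tau>0$ and all vectors $a$,*

$$E\exp[a(z-Ez)]\le\exp(\sigma^2|a|^2/2),\qquad E\exp[a(s(z)-p)]\le\exp(\tau^2|a|^2/2).$$

*Put $\varepsilon=\sigma\tau\ln N+\frac12\tau(\sigma^2+|b|^2)^{1/2}$. For every procedure with $N$ runs there are two linear programs that can give it identical reports, beginning with $y^*$ and $p$, such that one has $EVPI\le\varepsilon$ and the other has $EVPI\ge B-\varepsilon$.*

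*Proof.* Suppose that $E\exp(aX)\le\exp(\nu^2|a|^2/2)$ for all $a$. Then $E(aX)^2\le\nu^2|a|^2$, and for $\kappa>0$,

$$E\max_{j\le N}\,(a_jX-\kappa|a_j|^2/2)\le(\nu^2/\kappa)\ln N.\tag{3}$$

To obtain (3), multiply by $\kappa/\nu^2$, exponentiate, apply Jensen's inequality, and replace the maximum by a sum.

Write $b=|b|\hat b$ with $|\hat b|=1$. Let the symmetric matrix $M$ have eigenvalue $\kappa_0=\tau(\sigma^2+|b|^2)^{-1/2}$ along $\hat b$, and eigenvalue $\kappa=\tau/\sigma$ on the orthogonal complement. Apply Lemma 1 with $h_0(y^*+a)=pa+a'Ma/2$. The first report is $(y^*,0,p)$, so both recourse problems have value $Eg(z-y^*)$.

Put $a_j=y_j-y^*$. The subgradient inequality for $g$, and the choice $y=z-u^0$, give respectively

$$v^+(z)\ge g(z-y^*)-\max_j\,[a_j(s(z)-p)-a_j'Ma_j/2],$$

$$v^-(z)\le g(u^0)+p(b+z-Ez)+\max_j\,[a_j'M(b+z-Ez)-a_j'Ma_j/2].$$

In each maximum, split $a_j$ into its component along $\hat b$ and the rest. Maximize freely over the former and apply (3) to the latter. The two expected maxima are at most

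$$\frac{\tau^2}{2\kappa_0}+\frac{\tau^2}{\kappa}\ln N\qquad\text{and}\qquad\frac{\kappa_0(\sigma^2+|b|^2)}2+\kappa\sigma^2\ln N.$$

Both equal $\varepsilon$, which proves the theorem.

For $m$ independent copies of one demand and its recourse cost, $B$ is proportional to $m$, whereas $\varepsilon=O(\ln N+\sqrt m)$. Under the stated hypotheses, then, subexponentially many runs cannot be relied on to move either end of (2) by a fixed fraction of its length.

To see what exponentially many runs can do, we need a form of the soft-covering lemma of WYNER$^{[16]}$ and of HAN AND VERDÚ.$^{[8]}$

LEMMA 2. *Let the law of $(z,U)$ have density $\ell(z,u)$ with respect to the product of its marginals. Let $u_1,\dots,u_n$ be independent copies of $U$, independent of $z$. For $K>0$ put $\beta=(K/n)^{1/2}+2\Pr\{\ell(z,U)>K\}^{1/2}$. Then every square-integrable vector function $\chi$ satisfies*

$$E\,\Big|\frac1n\sum_j\ell(z,u_j)\chi(z,u_j)-E[\chi(z,U)\mid z]\Big|\le\beta\,\big(E|\chi(z,U)|^2\big)^{1/2}.$$

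*Proof.* Given $z$, the summands are independent and have mean $E[\chi\mid z]$. Split each according as $\ell\le K$ or $\ell>K$. The average of the first parts deviates from its conditional mean by at most $(K/n)E|\chi|^2$ in mean square. For the second parts, the mean absolute deviation is at most $2E[|\chi|1_{\ell>K}]$ under the joint law. The Cauchy–Schwarz inequality completes the proof.

We write $I$ for mutual information, in natural units, and use its standard properties.$^{[4]}$ It is convex in the conditional law and is not increased by further processing. If $z_1,\dots,z_m$ are independent and $J$ takes at most $N$ values, then

$$\sum_iI(z_i;J)\le\ln N.\tag{4}$$

## APPLICATION TO LINEAR AND QUADRATIC RECOURSE

### Linear Recourse

Let there be $m$ markets, whose demand vectors $z_1,\dots,z_m\in\mathbb R^d$ are independent with a common law $F$ of finite second moment. Let

$$g(u)=\sum_ig_0(u_i),\qquad g_0(a)=\max_{p\in P}pa,\tag{5}$$

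where $P$ is a nonempty polytope. Thus $g_0$ may be the value of any second-stage linear program that is finite for every right-hand side. The linear recourse of reference 1 is the case $d=1$, $P=[\delta,\gamma]$. The production cost $h$ may couple the markets in any way.

For $R\ge0$, consider triples $(\zeta,U,\zeta')$ in which $\zeta$ and $\zeta'$ have law $F$, the vector $U$ takes finitely many values, and

$$E(\zeta\mid U)=U,\qquad I(\zeta;U)\le R,\qquad I(\zeta';U)\le R.\tag{6}$$

Define

$$w(R)=\inf\,Eg_0\big(\zeta'-E(U\mid\zeta')\big)\tag{7}$$

over these triples. One may think of $U$ as a scenario: its coupling with $\zeta$ bounds the expected cost from below, and its coupling with $\zeta'$ bounds it from above. The function $w$ is finite, nonnegative, and nonincreasing. Mixing two triples shows that it is convex, hence continuous for $R>0$.

THEOREM 2. *For the recourse (5) and independent demands with law $F$, we have $W_N\ge m\,w\big((\ln N)/m\big)$ for all $m$ and $N$. If $F$ and $g_0$ are fixed, $m\to\infty$, and $(\ln N)/m\to R\in(0,\infty)$, then*

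$$W_N/m\to w(R).$$

*The limit is attained by procedures that use only the value of the recourse problem and the average optimal cost of $N-1$ scenarios fixed in advance.*

We first find a least favorable cost for one market. Let $\mathcal C$ be the set of convex functions $f$ on $\mathbb R^d$ with $f(0)=0$ and $f(a)-f(a')\le g_0(a-a')$ for all $a,a'$.

LEMMA 3. *Let $\zeta$ have law $F$. For each $R\ge0$ there is an $f\in\mathcal C$ such that*

$$\Phi(f;Y,C)\equiv Ef(Y)+Eg_0\big(\zeta-E(Y\mid\zeta)\big)-Ef(C)\ge w(R)\tag{8}$$

*whenever $Y$ and $C$ take finitely many values, $I(\zeta;Y)\le R$, $I(\zeta;C)\le R$, and $E(\zeta\mid C)=C$.*

*Proof.* The set $\mathcal C$ is convex and compact under pointwise convergence, and $\Phi$ is affine and continuous in $f$. The conditional laws of $Y$ and $C$ given $\zeta$ range over a convex set, on which $\Phi$ is convex. Under these conditions FAN's minimax theorem$^{[5]}$ gives $\max_f\inf_{Y,C}\Phi=\inf_{Y,C}\max_f\Phi$. It is therefore enough to find a suitable $f$ for each fixed $Y$ and $C$.

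We use a finite case of the weak transport duality of GOZLAN, ROBERTO, SAMSON, AND TETALI.$^{[6]}$ Minimizing over couplings of $Y$ with a copy $C'$ of $C$, and maximizing over functions $p(\cdot)$ with values in $P$, put

$$t=\min Eg_0\big(Y-E(C'\mid Y)\big)=\min\max_{p(\cdot)}E[p(Y)(Y-C')]=\max_{p(\cdot)}\min E[p(Y)(Y-C')].$$

For the maximizing $p(\cdot)$, the last minimum is a transportation problem. Its dual supplies numbers with $\alpha(y)-\alpha'(c)\le p(y)(y-c)$ and $E\alpha(Y)-E\alpha'(C)=t$. Let $f(x)=\max_y[\alpha(y)+p(y)(x-y)]$. Then $f(y)\ge\alpha(y)$ and $f(c)\le\alpha'(c)$, so $Ef(Y)-Ef(C)\ge t$. Also $f-f(0)\in\mathcal C$.

Now generate $C'$ from $Y$ by the minimizing coupling, conditionally independently of $\zeta$. Then $I(\zeta;C')\le R$. Joining a copy of $(\zeta,C)$ to a copy of $(\zeta,C')$ along their common second marginal gives a triple satisfying (6). By subadditivity and Jensen's inequality,

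$$w(R)\le Eg_0\big(\zeta-E(C'\mid\zeta)\big)\le Eg_0\big(\zeta-E(Y\mid\zeta)\big)+t\le\Phi(f;Y,C).$$

*Proof of Theorem 2.* For the lower bound, take $f$ from Lemma 3 with $R=(\ln N)/m$. Apply Lemma 1 to $h_0(y)=\sum_if(y_i)+\eta|y|^2$, where $\eta>0$. Let $T$ be a uniformly chosen market, independent of everything else, and put $\zeta=z_T$.

Given $z$, draw an index $J$ with probabilities $\lambda(z)$, chosen measurably to be optimal for $v^+(z)$. Let $Y$ be the component of $y_J$ in market $T$. Jensen's inequality gives

$$Ev^+(z)=Eh_0(y_J)+Eg\big(z-E(y_J\mid z)\big)\ge m\big[Ef(Y)+Eg_0(\zeta-E(Y\mid\zeta))\big].$$

Next let $J'$ be the first index attaining the maximum in $h^-(z)$, and let $C$ be the component of $E(z\mid J')$ in market $T$. Then $E(\zeta\mid C)=C$. Each affine piece of $h^-$ lies below $h_0$, so

$$Ev^-(z)\le Eh^-(z)\le Eh_0\big(E(z\mid J')\big)\le mEf(C)+\eta E|z|^2.$$

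Since $\zeta$ is independent of $T$, (4) gives $I(\zeta;Y)\le I(\zeta;J,T)=m^{-1}\sum_iI(z_i;J)\le R$. Likewise $I(\zeta;C)\le R$. Hence $W_N\ge mw(R)-\eta E|z|^2$ by (8), and we let $\eta\to0$.

For the upper bound, fix $0<R'<R$ and a triple satisfying (6) at the rate $R'$. Take $m$ independent copies of it. Let $\ell$ and $\ell'$ be the densities, in the sense of Lemma 2, of the $m$-fold products of $(\zeta,U)$ and $(\zeta',U)$. For $n=N-1$ points $u_j$ in the support of the $m$-fold product of $U$, put

$$Z=\frac1n\sum_j\ell(z,u_j),\qquad Z'=\frac1n\sum_j\ell'(z,u_j),\qquad G=\frac1n\sum_j\ell'(z,u_j)(z-u_j).$$

Consider any admissible program. The prices of its first run lie in $P^m$, so every scenario problem is bounded below and, being a linear program, has a solution. The function $v$ is convex and satisfies $v(a)-v(a')\le g(a-a')\le L\sqrt m\,|a-a'|$, where $L=\max_{p\in P}|p|$. Solve the scenarios $u_j$, and let $\hat v$ be the average of the values $v(u_j)$.

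For each $j$ we have $E\ell(z,u_j)=E\ell'(z,u_j)=1$ and $E[\ell(z,u_j)z]=u_j$. Jensen's inequality therefore gives

$$\hat v\le E[Zv(z)]=Ev(z)+E[(Z-1)(v(z)-v(0))]\le Ev(z)+L\sqrt m\,E[\,|Z-1|\,|z|\,].$$

In the other direction, use $v(z)\le\sum_j\lambda_jv(u_j)+g(z-\bar u)$ with $\lambda_j$ proportional to $\ell'(z,u_j)$. By homogeneity of $g$,

$$Z'v(z)\le\frac1n\sum_j\ell'(z,u_j)v(u_j)+g(G),$$

and this also holds when $Z'=0$. Taking expectations, we get

$$Ev(z)\le\hat v+Eg(G)+L\sqrt m\,E[\,|Z'-1|\,|z|\,].$$

Thus $Ev(z)$, and with it $EVPI$, lies in a known interval of length

$$Eg(G)+L\sqrt m\,E\big[(|Z-1|+|Z'-1|)\,|z|\big].\tag{9}$$

This length does not depend on the program.

Now draw the $u_j$ as in Lemma 2, and take $K=e^{m(R+R')/2}$. Under the respective joint laws, $\ln\ell$ and $\ln\ell'$ are sums of $m$ independent, identically distributed integrable terms with mean at most $R'$. By the law of large numbers, $\beta\to0$ for both. The lemma with $\chi=z-u$ shows that the mean of the first term of (9) is at most

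$$mEg_0\big(\zeta'-E(U\mid\zeta')\big)+o(m).$$

For the second term, fix $a>(E|\zeta|^2)^{1/2}$. Given $z$, the mean of $Z$ is 1. The lemma with $\chi=1$ then gives

$$E[\,|Z-1|\,|z|\,]\le a\sqrt m\,\beta+2E(|z|-a\sqrt m)_+=o(\sqrt m),$$

because $(|z|/\sqrt m-a)_+$ tends to zero in probability and has bounded second moment. The same holds for $Z'$. Some choice of the $u_j$ does as well as the mean, so $\limsup W_N/m\le w(R')$. Letting $R'\uparrow R$ completes the proof.

### Evaluation for One Commodity per Market

Let $d=1$ and $P=[\delta,\gamma]$, with $\delta<\gamma$. The argument of $g_0$ in (7) has mean zero, so $w$ is $(\gamma-\delta)/2$ times its value for $g_0(a)=|a|$. We take $g_0(a)=|a|$ in the calculations below.

Suppose first that each demand is its mean plus or minus 1, with equal probabilities. Translate the mean to zero, and put

$$\phi(t)=\tfrac12[(1+t)\ln(1+t)+(1-t)\ln(1-t)]=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$

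Then $I(\zeta;U)=E\phi(E(\zeta\mid U))$, and $\phi$ is a convex increasing function of $t^2$. For $R=\phi(t)$, condition (6) thus forces $EU^2\le t^2$ and $E[E(\zeta'\mid U)^2]\le t^2$. Consequently

$$E|\zeta'-E(U\mid\zeta')|\ge E[\zeta'(\zeta'-U)]=1-E[U\,E(\zeta'\mid U)]\ge1-t^2.$$

Equality holds when $\zeta'=\zeta$ and $U=\pm t$ has the sign of $\zeta$ with probability $(1+t)/2$. We conclude that

$$w(\phi(t))=\tfrac12(\gamma-\delta)(1-t^2),\qquad0\le t\le1.\tag{10}$$

For instance, halving the length $mw(0)$ takes $(1.318\ldots+o(1))^m$ runs, while complete enumeration takes $2^m$.

For continuous demands we can evaluate $w$ in the limit of high accuracy.

THEOREM 3. *Let $F$ have a density $\rho$ that is continuous and positive on a closed bounded interval $X$ and zero elsewhere. Put $H=-\int\rho\ln\rho$. Then, as $R\to\infty$,*

$$w(R)\sim\frac{\gamma-\delta}{2\pi e}\,e^{H-2R}.\tag{11}$$

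*If $F$ is uniform, the right-hand side is a lower bound for every $R\ge0$.*

*Proof.* For the lower bound, let $f(x)=E|x-\zeta|$, so that $|f'|\le1$ and $f''=2\rho$ on $X$. Put $D(x,y)=f(x)-f(y)-f'(y)(x-y)$. Any triple satisfying (6) has $U\in X$ and

$$ED(\zeta,U)+ED(U,\zeta')=E[f'(\zeta')(\zeta'-U)]\le E|\zeta'-E(U\mid\zeta')|.\tag{12}$$

We bound each term on the left by Shannon's method.$^{[4]}$ Let $\Delta(x,u)$ be either $D(x,u)$ or $D(u,x)$. On $X\times X$ it is at least $(\min\rho)(x-u)^2$, and its ratio to $\rho(u)(x-u)^2$ tends uniformly to 1 as $x-u\to0$. Hence, uniformly in $u$ as $\kappa\to\infty$,

$$\int_X\rho(x)^{1/2}e^{-\kappa\Delta(x,u)}\,dx\le(1+o(1))(\pi/\kappa)^{1/2}.$$

Compare the conditional density of the demand given $U$ with the normalized integrand. Since relative entropy is nonnegative, the conditional entropy, which is at least $H-R$, is at most

$$H/2+\kappa E\Delta+\tfrac12\ln(\pi/\kappa)+o(1).$$

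Taking $\kappa=\pi e^{1+2R-H}$ gives $\kappa E\Delta\ge\frac12-o(1)$. By (12), $w(R)\ge(1-o(1))/\kappa$, as required. For uniform $F$ we have $\Delta=\rho\,(x-u)^2$ exactly, and the terms $o(1)$ may be dropped.

For the upper bound, note that (8) extends to bounded $Y$ and $C$. Indeed, we may round $Y$ to a fine grid and replace $C$ by its conditional mean in each cell. On a bounded interval, each $f\in\mathcal C$ is an affine function plus a mixture of functions $|x-t|$ with total weight at most 1. So if $E(Y\mid\zeta)=\zeta$, $E(\zeta\mid C)=C$, and both informations are at most $R$, then

$$w(R)\le\sup_t\,(E|Y-t|-E|\zeta-t|)+\sup_t\,(E|\zeta-t|-E|C-t|).\tag{13}$$

Fix a small $\eta>0$. Divide $X$ into finitely many intervals $X_k$, with constants $c_k$ such that $(1-\eta)\rho\le c_k\le\rho$ on $X_k$. Fix a bounded symmetric variable $\xi$ with variance 1 and entropy $H_\xi\ge\frac12\ln(2\pi e)-\eta$; a rescaled truncated normal will do. For small $\varepsilon$ put $\xi_k=(\varepsilon/c_k)^{1/2}\xi$, and let $X_k'$ be $X_k$ shortened at each end by $\max|\xi_k|$.

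We build each of the pairs $(\zeta,Y)$ and $(\zeta,C)$ as a mixture of labeled parts. Part $k\ge1$ has probability $P_k=c_k|X_k'|$. For the first pair, $\zeta$ is uniform on $X_k'$ and $Y=\zeta+\xi_k$. For the second, $C$ is uniform on $X_k'$ and $\zeta=C+\xi_k$. The added noise is independent in each case.

In either pair these parts contribute at most $\rho$ to the density of $\zeta$. Part 0 is the remainder, which has probability $P_0\le2\eta$ for small $\varepsilon$. On it we use a grid of mesh $(\eta\varepsilon)^{1/2}$. We let $Y$ be an unbiased random rounding of $\zeta$ to the ends of its cell, and $C$ the conditional mean of $\zeta$ in its cell.

Part $k$ contributes to a difference in (13) only if $t$ is interior to $X_k$. It then contributes at most

$$c_k\int_{\mathbb R}(E|x+\xi_k|-|x|)\,dx=c_kE\xi_k^2=\varepsilon.$$

Part 0 contributes only through the cell containing $t$, and so at most $\eta\varepsilon\max\rho$. The right side of (13) is therefore at most $2\varepsilon(1+\eta\max\rho)$.

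It remains to bound the information. In part $k$, the conditional entropy of $\zeta$ given $C$ is $H_\xi+\frac12\ln(\varepsilon/c_k)$. Given $Y$, it is smaller by at most $\ln(|X_k|/|X_k'|)$, which tends to zero with $\varepsilon$. In part 0, either conditional entropy is at least $\ln(P_0/\max\rho)$ minus the logarithm of the number of grid points. Revealing the label can only add information, so both informations are at most

$$H-\tfrac12\ln\varepsilon-\sum_{k\ge1}P_k\big(H_\xi-\tfrac12\ln c_k\big)+O\big(\eta\ln(1/\eta)\big)\le\tfrac12H-\tfrac12\ln(2\pi e\varepsilon)+\eta'$$

for all small $\varepsilon$, where $\eta'\to0$ with $\eta$. Setting the last expression equal to $R$ gives $w(R)\le(1+\eta\max\rho)e^{2\eta'}e^{H-2R}/(\pi e)$ for all large $R$. Letting $\eta\to0$ proves (11).

### Quadratic Recourse

Let $g(u)=qu+u'Qu$ with $Q$ positive definite. Let $z\in\mathbb R^m$ be normal with nonsingular covariance $\Sigma$, and let $\sigma_1^2,\dots,\sigma_m^2$ be the eigenvalues of $Q\Sigma$. The bound of Avriel and Williams is $V=\sum_i\sigma_i^2$. Put

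$$\omega(r)=\frac1{2e^{2r}-1},\qquad V_N=\min\Big\{\sum_i\sigma_i^2\omega(r_i):\ r_i\ge0,\ \sum_ir_i\le\ln N\Big\}.$$

Since $\omega$ is convex and decreasing, equal eigenvalues give

$$V_N=\frac V{2N^{2/m}-1}.\tag{14}$$

THEOREM 4. *For positive definite quadratic recourse and nonsingular normal demands, $W_N\ge V_N$ for all $m$ and $N$. For each $\varepsilon>0$ there is an $\eta>0$, depending only on $\varepsilon$, such that $\max_i\sigma_i^2\le\eta V$ implies $W_N\le(1+\varepsilon)V_N$ for every $N$.*

*Proof.* Absorb $-qy$ into $h$ and make an affine change of coordinates. We may then assume that $g(u)=|u|^2$ and that the $z_i$ are independent, with means zero and variances $\sigma_i^2$. The first run is now equivalent to the scenario $0$. For points $u_1,\dots,u_N$ define

$$\Gamma(z)=\min_\lambda\Big[|z-\bar u|^2+\tfrac12\sum_j\lambda_j|u_j-\bar u|^2\Big]=\tfrac12\min_\lambda\Big[|z-\bar u|^2+\sum_j\lambda_j|z-u_j|^2\Big].$$

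The two pointwise calculations that lead to $\Gamma$ are of a kind familiar from smooth convex interpolation.$^{[15]}$

*Lower bound.* Apply Lemma 1 to $h_0(y)=|y|^2$, and put $u_j=2y_j$. Exchanging the minimum over $y$ with the maximum over $\lambda$ gives

$$v^-(z)=\max_\lambda\Big[\bar uz-\tfrac14|\bar u|^2-\tfrac14\sum_j\lambda_j|u_j|^2\Big].$$

Directly, $v^+(z)=|z|^2-v^-(z)$. Hence $v^+-v^-=\Gamma$.

Given $z$, draw $J$ with the minimizing probabilities, and put $U=u_J$ and $r_i=I(z_i;J)$. Fix $i$, and write $c=1-e^{-2r_i}$ and $Ez_iU_i=\alpha\sigma_i^2$. Every estimate of the normal variable $z_i$ from $J$ has mean square error at least $\sigma_i^2e^{-2r_i}$.$^{[4]}$ Applied to the best multiple of $U_i$, this gives $\alpha^2\sigma_i^2\le c\,EU_i^2$. Also $E(z_i-E(U_i\mid z))^2\ge(1-\alpha)^2\sigma_i^2$, by the Cauchy–Schwarz inequality. For $c>0$, coordinate $i$ therefore contributes to $E\Gamma$ at least

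$$\frac{\sigma_i^2}2\Big[(1-\alpha)^2+1-2\alpha+\frac{\alpha^2}c\Big]\ge\sigma_i^2\,\frac{1-c}{1+c}=\sigma_i^2\omega(r_i),\tag{15}$$

with equality at $\alpha=2c/(1+c)$. If $c=0$, then $\alpha=0$ and the contribution is at least $\sigma_i^2$. By (4), $E\Gamma\ge V_N$.

*The interval.* For any program, the scenarios $u_j$ return reports with $u_j=y_j+p_j/2$. For every $\lambda$, convexity gives

$$\sum_j\lambda_j[h(y_j)-p_jy_j]+\bar pz-\tfrac14|\bar p|^2\le v(z)\le\sum_j\lambda_jh(y_j)+|z-\bar y|^2.$$

The two sides differ by $|z-\bar u|^2+\sum_j\lambda_j(p_j-\bar p)(y_j-\bar y)$, and $(p_j-\bar p)(y_j-\bar y)\le\frac12|u_j-\bar u|^2$. Thus $W_N\le E\Gamma(z)$ for any set of at most $N$ points containing $0$. In particular, $W_N\le V$. From now on let the $r_i$ attain $V_N$.

*Reserve scenarios.* For $N\ge4$ we construct a set $\mathcal G$ of at most $N/2$ points, containing $0$, with

$$E\operatorname{dist}(z,\mathcal G)^4\le C_0V_N^2,\tag{16}$$

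where $C_0$ is an absolute constant. This plays the role of Pierce's lemma in quantization theory.$^{[7]}$

Put $x_i=z_i/\sigma_i$. For $l=1,2,\dots$ let $M_l=40\cdot2^l$, $A_l=\{i:e^{r_i}\ge M_l\}$, and $a_l=|A_l|$. If $a_l\ge1$, take a grid in the coordinates $x_i$, $i\in A_l$, with meshes $lM_le^{-r_i}\le l$. Keep the centers of the cells that meet the ball $\sum_{A_l}x_i^2\le l^2a_l$, setting the other coordinates to zero.

These cells lie in a ball of radius $2l\sqrt{a_l}$, whose volume is at most $(9l)^{a_l}$. Their number is thus at most $(9/M_l)^{a_l}N\le9N/M_l$. All the centers, together with $0$, make at most $N/4+1\le N/2$ points, and these form $\mathcal G$.

Let $\Lambda$ be the first $l$ with $\sum_{A_l}x_i^2\le l^2a_l$, a condition that holds when $A_l$ is empty. The inequalities of Markov and Jensen give $\Pr\{\Lambda>l\}\le\sqrt2\,e^{-l^2/4}$. Moreover,

$$\operatorname{dist}(z,\mathcal G)^2\le\Lambda^2M_\Lambda^2\sum_i\sigma_i^2e^{-2r_i}(1+x_i^2).$$

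Since $e^{-2r}\le2\omega(r)$, the Cauchy–Schwarz and Minkowski inequalities yield (16).

*Random scenarios.* Fix $0<t\le\frac14$ and a large $S_0$, and put $S=\sum_i\min(r_i,t)$. Note that $(\ln\omega)'\ge-4$, so $1-\omega(r)\le\min(r,t)/t$. If $S\le S_0$, it follows that

$$V-V_N\le(S_0/t)\max_i\sigma_i^2.\tag{17}$$

Suppose instead that $S>S_0$, so that $N\ge e^{S_0}$. Put $r_i'=(r_i-t)_+$, $c_i=1-e^{-2r_i'}$, and $\alpha_i=2c_i/(1+c_i)$. Let $U_i$ be $\alpha_iz_i$ plus independent centered normal noise of variance $\sigma_i^2\alpha_i^2(1-c_i)/c_i$, with $U_i=0$ when $c_i=0$. Write $\tilde z=E(U\mid z)$ and $s^2=E|U-\tilde z|^2$. This choice gives equality in (15), so

$$E|z-\tilde z|^2+s^2/2=\sum_i\sigma_i^2\omega(r_i')\le e^{4t}V_N.$$

The variable $\ln\ell(z,U)$ has mean $\sum r_i'\le\ln N-S$ and variance $\sum c_i\le S/t$. Draw $n=\lfloor N/2\rfloor$ points as in Lemma 2, with $K=Ne^{-S/2}$, and add them to $\mathcal G$. Chebyshev's inequality gives $\beta\le\sqrt3\,e^{-S/4}+4(tS)^{-1/2}$, which is less than $\frac14$ for large $S_0$.

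Apply the lemma with $\chi=1$ and with $\chi=u-\tilde z$. Outside an event of probability at most $2\sqrt\beta$,

$$\frac1n\sum_j\ell(z,u_j)\ge1-\sqrt\beta,\qquad\Big|\frac1n\sum_j\ell(z,u_j)(u_j-\tilde z)\Big|\le s\sqrt\beta.$$

Weights proportional to $\ell(z,u_j)$ then give

$$\Gamma(z)\le\big(|z-\tilde z|+2s\sqrt\beta\big)^2+\frac1{2n(1-\sqrt\beta)}\sum_j\ell(z,u_j)|u_j-\tilde z|^2.$$

The right side has mean at most $(1+O(\sqrt\beta))e^{4t}V_N$. On the exceptional event we use $\Gamma\le\operatorname{dist}(z,\mathcal G)^2$, which by (16) contributes $O(\beta^{1/4})V_N$. The implied constants are absolute.

Choose $t$ small and then $S_0$ large, so that the total is at most $(1+\varepsilon)V_N$. Some choice of the points does as well as the mean. Finally choose $\eta$ so small that (17) gives $V\le(1+\varepsilon)V_N$ in the remaining case. This completes the proof.

An obvious way to refine the variance bound is to partition the demand space and apply the bound in each cell. With equal eigenvalues, $N$ cells leave an interval of length at least $VN^{-2/m}$, by the estimation bound used for (15). Halving $V$ in this way takes at least $2^{m/2}$ runs. By (14) and Theorem 4, the least possible number is $(3/2+o(1))^{m/2}$.

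*Example.* Reference 1 closes with one product whose demand is uniform on $[70,80]$, with $\gamma=4$, $\delta=0$, and marginal production cost 1. There the post-optimal bound 3.8 lies within 0.05 of the true value 3.75.

Take $m$ products with independent demands of this kind, and allow any linear production model. Suppose that the first run reports output 77.5 and price 1 for each product. Then (2) gives $B=3.75m$. Theorem 1 applies with $u^0=0$, $\sigma^2=100/12$, $\tau=2$, and $|b|^2=6.25m$. For $m=1000$ and $N=10^9$ we find $\varepsilon<199$. A billion runs, however chosen, may thus fail to distinguish a model with $EVPI<199$ from one with $EVPI>3551$, although the first run alone showed that $0\le EVPI\le3750$.

Over all production models, Theorems 2 and 3 give

$$W_N\ge\frac{40}{2\pi e}\,mN^{-2/m}$$

for every $m$ and $N$, and no larger constant is valid. To guarantee an interval of length 0.05 per product, the planner needs more than $6.8^m$ runs.

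## REFERENCES

1. M. Avriel and A. C. Williams, "The Value of Information and Stochastic Programming," *Opns. Res.* **18,** 947–954 (1970).
2. N. S. Bakhvalov, "On the Optimality of Linear Methods for Operator Approximation in Convex Classes of Functions," *USSR Comput. Math. Math. Phys.* **11,** 244–249 (1971).
3. J. R. Birge and R. J.-B. Wets, "Sublinear Upper Bounds for Stochastic Programs with Recourse," *Math. Programming* **43,** 131–149 (1989).
4. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, 2006.
5. K. Fan, "Minimax Theorems," *Proc. Nat. Acad. Sci. USA* **39,** 42–47 (1953).
6. N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, "Kantorovich Duality for General Transport Costs and Applications," *J. Funct. Anal.* **273,** 3327–3405 (2017).
7. S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, Berlin, 2000.
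8. T. S. Han and S. Verdú, "Approximation Theory of Output Statistics," *IEEE Trans. Inform. Theory* **39,** 752–772 (1993).
9. A. Hinrichs, E. Novak, M. Ullrich, and H. Woźniakowski, "The Curse of Dimensionality for Numerical Integration of Smooth Functions II," *J. Complexity* **30,** 117–143 (2014); arXiv:1304.3372.
10. A. Hinrichs, E. Novak, and H. Woźniakowski, "The Curse of Dimensionality for Monotone and Convex Functions of Many Variables," arXiv:1011.3680 (2010).
11. C. C. Huang, I. Vertinsky, and W. T. Ziemba, "Sharp Bounds on the Value of Perfect Information," *Opns. Res.* **25,** 128–139 (1977).
12. C. Katscher, E. Novak, and K. Petras, "Quadrature Formulas for Multivariate Convex Functions," *J. Complexity* **12,** 5–16 (1996).
13. G. Pagès, "A Space Quantization Method for Numerical Integration," *J. Comput. Appl. Math.* **89,** 1–38 (1998).
14. G. Pagès and B. Wilbertz, "Intrinsic Stationarity for Vector Quantization: Foundation of Dual Quantization," *SIAM J. Numer. Anal.* **50,** 747–780 (2012).
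15. A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods," *Math. Programming* **161,** 307–345 (2017).
16. A. D. Wyner, "The Common Information of Two Dependent Random Variables," *IEEE Trans. Inform. Theory* **21,** 163–179 (1975).
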